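# THE COST OF A LINEAR CHANGE OF VARIABLES FOR A MODIFIED BFGS ALGORITHM WITH ARMIJO-GOLDSTEIN STEPLENGTHS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coope and Price modified the BFGS update so that it can be used with Armijo-Goldstein steplengths, and Deng and Li proved that the resulting algorithm converges globally and superlinearly on uniformly convex functions. Unlike BFGS, it depends on the coordinates. We determine the size of this dependence. For a uniformly convex function with Lipschitz Hessian, a starting error $R$ and a change of variables of condition number $\omega$, any fixed relative accuracy is reached in $O(1+\omega R)$ iterations. The order $\omega R$ is attained, from suitable initial data near the minimizer, on every convex $C^3$ function of at least two variables with positive definite Hessian and nonzero third derivative at the minimizer. In two variables, order $\omega$ iterations can be needed even when the initial matrix is the exact Hessian. The lower bounds assume backtracking by a fixed factor at most $1/2$ and Goldstein constants $\alpha_1\le 1/6$, $\alpha_2\ge 4/5$.

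*Key words:* BFGS methods, Modified secant equation, Affine invariance, Lower bounds.

## 1. Introduction

Consider the problem

$$\min_{x\in R^n} f(x), \tag{1.1}$$

and write $g=\nabla f$ and $G=\nabla^2 f$. A method of BFGS type takes the steps $s_k=x_{k+1}-x_k=-\lambda_kB_k^{-1}g_k$ and sets

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{s_k^Tz_k}. \tag{1.2}$$

The standard choice of $z_k$ is $y_k=g_{k+1}-g_k$. The Armijo-Goldstein conditions on the steplength are

$$\alpha_1\le \frac{f(x_k)-f(x_k+s_k)}{-g_k^Ts_k}\le\alpha_2,\qquad 0<\alpha_1<\tfrac12<\alpha_2<1. \tag{1.3}$$

We call the quotient in (1.3) the *ratio* of the step. Testing it requires no new gradient, but (1.3) allows $s_k^Ty_k\le0$. Coope and Price [2] therefore use the case $\gamma=1$ of

$$z_k=y_k+\gamma\rho_k\frac{s_k}{s_k^Ts_k},\qquad \rho_k=2\big(f(x_{k+1})-f(x_k)\big)-(g_k+g_{k+1})^Ts_k. \tag{1.4}$$

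The values $\gamma=-1$ and $\gamma=-3$ give the secant equations of Wei, Li and Qi [11] and of Zhang, Deng and Chen [12], and $\gamma=0$ gives BFGS. We treat them together.

**Algorithm (CP$_\gamma$)**

1° Choose $x_1$ and a symmetric positive definite $B_1$, and put $k=1$.

2° Stop if $g_k=0$. Otherwise find $\lambda_k$ satisfying (1.3), trying $\lambda_k=1$ first.

3° Form $x_{k+1}$, and obtain $B_{k+1}$ from (1.2) and (1.4).

4° Replace $k$ by $k+1$ and return to 2°.

Deng and Li [4] showed that for $\gamma=1$ the algorithm has the global and superlinear convergence that Byrd and Nocedal [1] proved for BFGS. For BFGS more is now known. There are explicit local rates [10], and Jin and Mokhtari [6] have global iteration bounds that are unchanged by linear changes of variables. We ask how far the results of [4] can be improved in this direction.

Let $A$ be nonsingular, with condition number $\omega=\|A\|\|A^{-1}\|$. Apply the algorithm to $\tilde f(\tilde x)=f(A\tilde x)$, starting from $A^{-1}x_1$ and $A^TB_1A$. In the original variables, (1.2) and (1.3) keep their form, while (1.4) becomes

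$$z_k=y_k+\gamma\rho_k\frac{Ws_k}{s_k^TWs_k},\qquad W=(AA^T)^{-1}. \tag{1.5}$$

We call this the *run from $(x_1,B_1)$ scaled by $A$*. It is independent of $A$ if $\gamma=0$ or if $f$ is quadratic. The lack of invariance in other cases is not a new observation; Zhang and Xu [13] discuss an invariant alternative. Since $\rho_k=O(\|s_k\|^3)$, however, one might expect it to matter little near the minimizer $x_*$.

We prove the following, where $\|x_1-x_*\|\le R$.

- Under the assumptions of [4] and for $|\gamma|\le1$, a fixed relative accuracy costs $O(1+|\gamma|\omega R)$ iterations. For small $R$ this holds for every $\gamma$ (Theorem 2.1).
- For $\gamma\ne0$, halving the error in $f$ can take order $\omega R$ iterations on every convex $C^3$ function with $G(x_*)$ positive definite and $D^3f(x_*)\neq0$. For $n=2$ this holds for all small $R$ and all large $\omega R$. For $n\ge3$ it holds for each large value of $\omega R$ once $R$ is small enough (Theorem 2.2).
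- For $n=2$ and $\gamma\ne0,-3$, linear growth in $\omega$ persists on all these functions when $B_1=G(x_1)$, however small $R$ is (Theorem 2.3).

The lower bounds use the backtracking search and the constants specified in Assumption B below. They show that the neighbourhood of $x_*$ in which the scaling is guaranteed to be harmless has radius of order exactly $1/\omega$.

Earlier negative results for BFGS concern particular functions: Powell's quadratics with a poor initial matrix [9], the nonconvex counterexamples of Dai [3] and Diao [5], and the example of Q-order one of Liu, Li and Wen [7]. Here the function is given, and only the coordinates and initial data are chosen. We know of no earlier sharp estimate of the effect of scaling on (1.4). The upper bound uses the trace and determinant argument of Powell [8] and of [1]. The lower bounds borrow the idea of the graph transform from hyperbolic dynamics.

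## 2. Main Results

We begin with the hypotheses of [4].

**Assumption A**

(i) $f$ is twice continuously differentiable and has a minimizer $x_*$.

(ii) The set $D=\{x: f(x)\le f(x_1)\}$ is convex, and $mI\preceq G(x)\preceq MI$ on $D$, with $m>0$.

(iii) $G$ is Lipschitz continuous on $D$ with constant $L$.

For a step $s$ from $x$, Taylor's formula gives

$$\rho=\int_0^1(1-2t)\,s^TG(x+ts)s\,dt=-\int_0^1t(1-t)\,D^3f(x+ts)[s,s,s]\,dt, \tag{2.1}$$

where the second form requires $f\in C^3$. The first form shows that $|\rho_k|\le L\|s_k\|^3/6$.

**Theorem 2.1.** *Let Assumption A hold, and suppose that $|\gamma|\le1$ or $|\gamma|L\operatorname{diam}D\le3m$. Let $\|x_1-x_*\|\le R$, let $B_1$ have its eigenvalues in $[1/b,b]$, and let $A$ have condition number $\omega$. Put $P=|\gamma|\omega R$. Then every run scaled by $A$ satisfies*

$$f(x_{k+1})-f(x_*)\le\exp\Big(-\frac{ck^2}{k+P^2}\Big)\,[f(x_1)-f(x_*)],\qquad k\ge\max\{1,P\}. \tag{2.2}$$

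*In particular, the error in $f$ is reduced by a factor $\varepsilon\le1/2$ within $C\big(P\sqrt{\ln(1/\varepsilon)}+\ln(1/\varepsilon)\big)$ iterations. The constants $c,C>0$ depend only on $n,m,M,L,b,\alpha_1,\alpha_2$.*

*Proof.* Put $E_j=f(x_j)-f(x_*)$ and $\mu_j=-g_j^Ts_j$. By (1.3),

$$\tfrac m2\|s_j\|^2\le\mu_j\le\frac{M\|s_j\|^2}{2(1-\alpha_2)},\qquad \alpha_1\mu_j\le E_j-E_{j+1}.$$

Hence $\sum_j\|s_j\|^2\le CR^2$. Next,

$$s_j^Tz_j=\int_0^1\big(1+\gamma(1-2t)\big)s_j^TG(x_j+ts_j)s_j\,dt\ge\tfrac m2\|s_j\|^2. \tag{2.3}$$

Indeed, the weight is nonnegative if $|\gamma|\le1$, and in the other case $|\gamma\rho_j|\le m\|s_j\|^2/2$.

Since $\|Ws\|\|s\|\le\omega\,s^TWs$, we have $\|z_j\|^2/s_j^Tz_j\le C(1+\gamma^2\omega^2\|s_j\|^2)$. Taking traces in (1.2) and summing gives

$$\operatorname{tr}B_{k+1}+\sum_{j=1}^k\frac{\lambda_j\|g_j\|^2}{\mu_j}\le kT,\qquad T=C(1+P^2/k).$$

Also $\det B_{j+1}/\det B_j=s_j^Tz_j/(\lambda_j\mu_j)\ge c/\lambda_j$, and $\det B_{k+1}\le(kT)^n$. The inequality of the arithmetic and geometric means now yields

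$$\prod_{j=1}^k\frac{\|g_j\|^2}{\mu_j}\le (CT)^k(kT)^n .$$

For $k\ge\max\{1,P\}$ we have $(kT)^n\le C^k$, so the same inequality gives $\sum_{j\le k}\mu_j/\|g_j\|^2\ge ck/T$. Finally, $\|g_j\|^2\ge2mE_j$ implies

$$E_{j+1}\le E_j\big(1-2m\alpha_1\mu_j/\|g_j\|^2\big),$$

and (2.2) follows. ∎

We now turn to lower bounds.

**Assumption B**

(i) $n\ge2$, and $f$ is convex and $C^3$ on $R^n$. It has a minimizer $x_*$ with $G(x_*)$ positive definite and $D^3f(x_*)\ne0$.

(ii) $\gamma\ne0$, $\alpha_1\le1/6$ and $\alpha_2\ge4/5$.

(iii) For a fixed $\tau\in(0,1/2]$, the line search tries $1,\tau,\tau^2,\dots$ as long as the ratio is below $\alpha_1$. If the trial that ends this sequence satisfies (1.3), it is accepted. Otherwise any steplength satisfying (1.3) may be returned.

The hypotheses on $f$ and $\gamma$ in Theorem 2.1 then hold, with uniform constants, for all $x_1$ near $x_*$. From now on $c$, $C$ and the constants implied by $O$ and $\asymp$ may depend on $f,\gamma,\alpha_1,\alpha_2,\tau$. They do not depend on $\omega$ or $R$ unless we say so.

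Take $x_*=0$ and $f(0)=0$. Choose a unit vector $e$ with $D^3f(0)[e,e,e]\ne0$. Rotate the axes so that $x=(u,v)\in R\times R^{n-1}$ and $e=(1,0)$, and call the multiples of $e$ *horizontal*. We always use

$$A=\operatorname{diag}(1,\omega^{-1}I),\qquad W=\operatorname{diag}(1,\omega^2I).$$

A *state* is a pair $(x,B)$. A *steered step* is a step with $\lambda=1$ and $s_u\ne0$, followed by the update (1.2) in which $z_v$ is chosen freely and $z_u$ is determined by $s^Tz=s^Ty+\gamma\rho$. Suppose that the line search accepts this step and that $\rho\neq0$. By (1.5), it is then a true iteration if and only if

$$\theta=(1+\|\theta\|^2)\,\frac{s_u(z_v-y_v)}{\gamma\omega\rho},\qquad\text{where }\ \theta=\frac{\omega s_v}{s_u}. \tag{2.4}$$

Thus tilting a horizontal step by an angle of order $1/\omega$ changes $z_v$ greatly. We first use steered steps to make every second direction horizontal while the iterates barely advance, and then solve (2.4).

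The steering is found on the model function $F_0(U,V)=U^2/2+V$. For $q\in\mathcal I=[1.95,\,2.25]$ let $\Sigma_q$ be the state

$$(U,V)=(q,0),\qquad B=\frac1{q-1}\begin{pmatrix}q&1\\1&1\end{pmatrix}.$$

Its unit step is $(1-q,0)$, which ends at $(1,0)$ and has ratio $(q+1)/(2q)\in(1/2,\,0.76)$. Steering with $z=(1-q)(1,K)$ produces the matrix

$$B(K)=\begin{pmatrix}1&K\\K&K^2+\nu\end{pmatrix},\qquad \nu=1/q.$$

The next step, with steplength $\lambda=\nu\ell$, is $s=(d,-h)$, where

$$h=\ell(1-K),\qquad d=Kh-\lambda,\qquad \mu:=-g^Ts=h-d=\lambda+\ell(1-K)^2. \tag{2.5}$$

After the ordinary update, the first column of the matrix is $(2-\lambda/\mu,\;K-\lambda/\mu)$, and the gradient is $(1+d,1)$. The new search direction is horizontal exactly when these two vectors are parallel, that is, when

$$\Phi(K):=(1+d)(K-\lambda/\mu)-(2-\lambda/\mu)=0. \tag{2.6}$$

Formulas (2.5) and (2.6) also make sense for $\nu=0$. We use two compact sets of parameters, one to expand the oscillation in $U$ and one to contract it:

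$$\text{(E)}\quad \ell=1/\nu\in\mathcal I;\qquad\qquad \text{(C)}\quad 0\le\nu\le0.52,\quad \tau/4\le\ell\le1/4 .$$

In both cases $\nu\le0.52$ and $\lambda\le1$.

**Lemma 2.1.** *In either case $\Phi$ has a simple zero $K_*$ at which*

$$1+d=-rq',\qquad h=-rd,\qquad 2\le q'\le2.24,$$

*where $1<r<2$ in case* (E) *and $0<r<1/2$ in case* (C). *These quantities are continuous in $(\nu,\ell)$. The step $(d,-h)$ from $(1,0)$ has ratio in $(1/6,1/2)$, and the step $(d,-h)/\tau$ has negative ratio.*

*Proof.* For $0<\eta\le2/3$ put $q'=2+\nu\eta^2$ and $r=\eta/(1-\eta+\nu\eta^2)$, and consider the equation

$$\ell=(1+\eta)(1+\nu\eta^2)r^2. \tag{2.7}$$

Both $r$ and the right side increase strictly from $0$. At $\eta=2/3$ we have $r=6/(3+4\nu)>1.18$, and the right side exceeds $2.25$. So (2.7) has a unique root $\eta\in(0,2/3)$, continuous in $(\nu,\ell)$. It gives $r<2$ and $q'\le2.24$.

In case (C), $r^2<\ell\le1/4$. In case (E), $r\le1$ would imply $2\eta-1\le\nu\eta^2$. This gives $\eta<0.6$ and $\ell<1.6\cdot1.2<1.95$, a contradiction.

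Define $d=-(1+rq')$, $h=-rd$, $\mu=h-d$ and $K_*=(d+\lambda)/h$. From $r(q'-1)=\eta(1+r)$ and (2.7) we get

$$d=-(1+\eta)(1+r),\qquad \mu=(1+\eta)(1+r)^2,\qquad \frac\lambda\mu=\frac{q'-2}{q'-1}.$$

Therefore $\ell(1-K_*)=\ell(\mu-\lambda)/h=h$, and (2.5) holds. Moreover

$$K_*-\frac\lambda\mu=\frac{d(\mu-\lambda)}{h\mu}=-\frac1{r(q'-1)},$$

so $\Phi(K_*)=0$ and $K_*<\lambda/\mu<1/2$. Differentiation gives

$$\Phi'(K_*)=-rq'-\frac{\ell(1-2K_*)}{r(q'-1)}+\frac{2\lambda r}{(1+r)^2}<0,$$

since $\lambda\le1$ and $q'\ge2$. The two ratios are $1-d^2/(2\mu)=(1-\eta)/2$ and $1-(1+\eta)/(2\tau)<0$. ∎

In the next three lemmas $n=2$. Near $0$, the curve $\Gamma=\{f_u=0\}$ is a Lipschitz graph over the $v$-axis, and $|f_v(\bar x)|\asymp\|\bar x\|$ on it. A *frame* $(\bar x,a)$, with $\bar x\in\Gamma\setminus\{0\}$ and $a\ne0$, is the change of variables

$$x=\bar x+(aU,\,a\kappa V),\qquad F(U,V)=\frac{f(x)-f(\bar x)}{a^2f_{uu}(\bar x)},\qquad \kappa=\frac{af_{uu}(\bar x)}{f_v(\bar x)} .$$

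Matrices are transformed as Hessians are. The *size* of the frame is $\sigma=|a|/\|\bar x\|$, so that $|\kappa|\asymp\sigma$. In a frame the iteration keeps its form, with $F$ in place of $f$ and $\Omega=\omega\kappa$ in place of $\omega$. The number $\theta$ in (2.4) is the same in all frames.

We have $\nabla F(0)=(0,1)$. When $\|\bar x\|$ and $\sigma$ are small, the chain rule gives, on any fixed bounded set,

$$\|F-F_0\|_{C^2}=O(\sigma),\qquad D^3F=O(|a|),\qquad |F_{UUU}|\ge c|a|. \tag{2.8}$$

Since $\rho$ vanishes for quadratics, $\rho/a$ is bounded in $C^1$ as a function of the endpoints of the step. If $|\Omega|\ge1$ and $|s_V|\ge c$, it follows that

$$z-y=\gamma\rho\,\frac{(\Omega^{-2}s_U,\;s_V)}{\Omega^{-2}s_U^2+s_V^2}=O(\sigma)\quad\text{in }C^1. \tag{2.9}$$

**Lemma 2.2.** *There is $\delta_1>0$ with the following property. Let $\|\bar x\|,\sigma\le\delta_1$ and $|\Omega|\ge1$. Suppose that a true iteration starts within $\delta_1$ of $(1,0)$, that its step is within $\delta_1$ of a step $(d,-h)$ of Lemma 2.1, and that the resulting state has a horizontal search direction. Then, in some frame $(\bar x',a')$, this state is within $C\sigma$ of $\Sigma_q$ for some $q\in\mathcal I$. Moreover*

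$$\|\bar x'-\bar x\|\le C\sigma^2\|\bar x\|,\qquad \frac{\sigma'}{\sigma}\in\begin{cases}[1,2]&\text{in case (E)},\\ [c_0,2/3]&\text{in case (C)},\end{cases} \tag{2.10}$$

*where $c_0>0$ is a constant. The change of frame multiplies distances between states by at most $C$.*

*Proof.* Let the step be $(\tilde d,-\tilde h)$, with endpoint $(U',V')$. Put $\tilde r=-\tilde h/\tilde d$ and $q=-U'/\tilde r$. For small $\delta_1$ these are close to $r$ and $q'$, so $q\in\mathcal I$.

Let $\bar x'$ be the point of $\Gamma$ on the horizontal line through the endpoint, and let $a'=-\tilde ra$. Then $\|\bar x'-\bar x\|\le C|a\kappa|\le C\sigma^2\|\bar x\|$. Hence $f_{uu}$ and $f_v$ change by factors $1+O(\sigma^2)$ between the base points, and $\sigma'/\sigma=\tilde r(1+O(\sigma^2))$. By compactness of (E) and (C), this proves (2.10) and the last assertion.

In the new frame the endpoint is $(q+O(\sigma),0)$, and the step is a multiple of $(1,-1+O(\sigma))$. By (2.8) and (2.9), the secant equation and the horizontality of the direction read

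$$B\binom{1}{-1+O(\sigma)}=\binom10+O(\sigma),\qquad B_{11}=(q+O(\sigma))B_{12}.$$

Solving gives $B_{11}=q/(q-1)+O(\sigma)$ and $B_{12},B_{22}=1/(q-1)+O(\sigma)$. ∎

**Lemma 2.3.** *There is $\delta>0$ with the following property. Let $\|\bar x\|,\sigma\le2\delta$ and $|\Omega|\ge1$. Fix $q\in\mathcal I$ and one of the cases* (E), (C). *If $\|\Sigma-\Sigma_q\|\le2\delta$ and $|\varphi|\le2\delta$, there is $K(\Sigma,\varphi)$ such that the steered step from $\Sigma$ with $z_V=Ks_U$, followed by one true iteration, gives a state $\Sigma^+(\Sigma,\varphi)$ with search direction parallel to $(1,\varphi)$.*

*The maps $K$ and $\Sigma^+$ have Lipschitz constant at most $C$. All data of the two steps differ from their model values by $O(\|\Sigma-\Sigma_q\|+|\varphi|+\sigma)$. The line search accepts the steered step, and for $\varphi=0$ Lemma 2.2 applies to the second step.*

*Proof.* Take $\lambda=1$ in case (E). In case (C) take the power $\lambda$ of $\tau$ with $\lambda q\in(\tau/4,1/4]$. For the moment, prescribe this steplength for the second step.

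In the model, the slope of the final direction is a smooth function of $(\Sigma,K)$ near $(\Sigma_q,K_*)$. At $\Sigma=\Sigma_q$ it is a nonvanishing multiple of $\Phi(K)$. By (2.8) and (2.9), passing from the model to $F$ changes this function, and the data of both steps, by $O(\sigma)$ in $C^1$. Lemma 2.1 and the implicit function theorem give $K$ and the estimates, uniformly over the compact parameter sets.

For small $\delta$, both steps have ratios in $(1/6,4/5)$. In case (C) the trial $\lambda/\tau$ has negative ratio, and by convexity of $f$ so do all longer trials. The line search therefore returns exactly the prescribed steplengths. ∎

To remove the steering, we carry a whole family of states along. A *fan* in a frame is a family $\Sigma(\theta)$, $-1\le\theta\le1$, such that:

- the search direction of $\Sigma(\theta)$ is parallel to $(1,\theta/\Omega)$;
- $\Sigma(\cdot)$ has Lipschitz constant at most $\delta$;
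- $\|\Sigma(0)-\Sigma_q\|\le\delta$ for some $q\in\mathcal I$.

**Lemma 2.4.** *There are $\bar\sigma,C_1,c>0$ with the following property. Let a fan be given in a frame with*

$$\|\bar x\|\le\bar\sigma,\qquad C_1(\omega\|\bar x\|)^{-1/2}\le\sigma\le\bar\sigma .$$

*Then the run from some member of the fan satisfies $\frac34f(\bar x)\le f(x_k)\le\frac43f(\bar x)$ for $1\le k\le c\,\omega\|\bar x\|$.*

*Proof.* We first advance a fan by two iterations. Suppose that $\|\bar x\|$ and $\sigma$ are small and that $|a\Omega|\ge\Lambda$, where $\Lambda$ is a large constant. In particular $|\Omega|\ge\Lambda$.

Choose either case. Given $\theta,\theta'\in[-1,1]$, apply Lemma 2.3 to $\Sigma(\theta)$ with $\varphi=\theta'/\Omega$. By (2.4), the steered step is a true iteration if

$$\theta=(1+\theta^2)Q(\theta,\theta'),\qquad Q=\frac{1}{a\Omega}\cdot\frac{s_U(Ks_U-y_V)}{\gamma\,\rho/a}. \tag{2.11}$$

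Here $s_U$ is close to $1-q$, and $|s_V|\le C/\Lambda$. So (2.1) and (2.8) give $|\rho/a|\ge c$. Consequently $Q$ and its Lipschitz constant are at most $C/\Lambda$.

For large $\Lambda$, the right side of the first equation in (2.11) is a contraction of $[-1,1]$ in $\theta$. Its fixed point $\theta(\theta')$ has Lipschitz constant at most $C/\Lambda$. The same is then true of

$$\Sigma'(\theta')=\Sigma^+\big(\Sigma(\theta(\theta')),\,\theta'/\Omega\big).$$

Apply Lemma 2.2 to $\Sigma'(0)$. If $\sigma$ is small and $\Lambda$ is large, $\Sigma'$ is a fan in a frame satisfying (2.10). Each of its members is reached from a member of $\Sigma$ by two true iterations.

We repeat this construction, obtaining frames with base points $\bar x_j$ and sizes $\sigma_j$, where $\bar x_0=\bar x$ and $\sigma_0=\sigma$. Put $\sigma_*=C_1(\omega\|\bar x\|)^{-1/2}$. Use case (C) when $\sigma_j\ge\sigma_*$, and case (E) otherwise. As long as the construction continues, (2.10) gives

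$$c_0\sigma_*\le\sigma_j\le\max\{(2/3)^j\sigma,\;2\sigma_*\}. \tag{2.12}$$

For $j\le J=\lfloor c_1\sigma_*^{-2}\rfloor$ we thus have $\sum_{i<j}\sigma_i^2\le2\bar\sigma^2+4c_1$, and

$$\|\bar x_j-\bar x\|\le\big(\exp(C(2\bar\sigma^2+4c_1))-1\big)\|\bar x\|. \tag{2.13}$$

Choose $\bar\sigma$ and $c_1$ so that the right side is a small fraction of $\|\bar x\|$. Then $|a_j\Omega_j|\asymp\omega\sigma_j^2\|\bar x_j\|\ge c\,C_1^2$, so $|a_j\Omega_j|\geq\Lambda$ if $C_1$ is large. By induction, all $J$ repetitions can be made.

Take a member of the last fan and trace it back to the first. This gives a run of $2J$ true iterations. Its first and last points are within a small fraction of $\|\bar x\|$ from $\bar x$. In that region $\|g\|\le C\|\bar x\|$, while $f(\bar x)\ge c\|\bar x\|^2$. The asserted bounds therefore hold at both points, and between them by monotonicity. Finally, $2J+1\ge c_1\sigma_*^{-2}=c\,\omega\|\bar x\|$. ∎

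We can now show that the order in Theorem 2.1 is attained on every function satisfying Assumption B.

**Theorem 2.2.** *Let Assumption B hold. There are $c,b,P_0>0$, and for each $P\ge P_0$ a number $R_0>0$, with the following property. For every $R\in(0,R_0]$ there are a matrix $A$ of condition number $\omega=P/R$, a point $x_1$ with $0<\|x_1-x_*\|\le R$, and a matrix $B_1$ with eigenvalues in $[1/b,b]$, such that the run scaled by $A$ satisfies*

$$f(x_k)-f(x_*)\ge\tfrac12[f(x_1)-f(x_*)],\qquad 1\le k\le c\,\omega R.$$

*If $n=2$, then $R_0$ can be taken independent of $P$.*

*Proof.* First let $n=2$. Take a frame with $\|\bar x\|=R/2$ and with a small fixed size $\sigma$. Let $\Sigma(\theta)$ consist of the point $(2,0)$ and the matrix obtained from that of $\Sigma_2$ by formula (1.2) with

$$s=-(1,\theta/\Omega),\qquad z=-\nabla F(2,0). \tag{2.14}$$

Its search direction is $s$. Also $\Sigma(0)=\Sigma_2+O(\sigma)$, and the Lipschitz constant is $O(1/|\Omega|)$. For large $P$ this is a fan to which Lemma 2.4 applies. Since $\sigma$ is fixed, the matrices have eigenvalues in a fixed interval $[1/b,b]$ in the original variables. As $(3/4)/(4/3)>1/2$, the assertion follows.

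Now let $n\ge3$. Replacing $f$ by $f_R(x)=f(Rx)/R^2$ merely rescales the iterates. As $R\to0$, $f_R$ tends in $C^2$ on bounded sets to $f_0(x)=x^TG(0)x/2$. We construct a steered run for $f_0$ and perturb it.

*The steered run.* Choose linear coordinates $\xi=(\xi_1,\xi_2,\xi')$ in which $f_0=\|\xi\|^2/2$ and the $\xi_1$-axis is horizontal. Lemmas 2.2 and 2.3 do not use $D^3f(0)\neq0$, so they apply to $f_0$ on the plane $\xi'=0$. Here $\rho=0$, and $W$ plays no part.

Start from (2.14) with $\theta=0$, in a fixed frame with $\|\bar x\|$ and $\sigma$ small. Apply the two lemmas repeatedly with $\varphi=0$. Choose the cases as in Lemma 2.4, now with $\sigma_*=C_2P^{-1/2}$, where $C_2$ is fixed below and $P_0$ is so large that $\sigma_*\le\sigma$. Then (2.12) and (2.13) hold. We obtain $J=\lfloor c_1\sigma_*^{-2}\rfloor$ pairs of steps, during which $f_0$ keeps at least $9/16$ of its initial value. The steered steps are horizontal and satisfy

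$$\|s\|\ge c\sigma_*,\qquad \|z-y\|\le C. \tag{2.15}$$

Bordering all matrices by the identity in $\xi'$ gives a steered run in $R^n$.

*Nondegeneracy.* We claim that the direction after each pair of steps depends on the $n-1$ free components of $z$ with invertible derivative. By the symmetry $\xi'\mapsto-\xi'$, this derivative is block diagonal. Its entry within the plane is nonzero by the proof of Lemma 2.3.

For the other block, give $z$ the $\xi'$-component $s_1\zeta$. In this paragraph subscripts denote $\xi$-components. Let $\tilde s$ be the second step, $g$ and $g^+$ the gradients at its ends, and $B^+$ the final matrix. The equation $B\tilde s=-\lambda g$ gives $\tilde s'=\lambda g_1\zeta$, which is also the $\xi'$-part of $g^+$. The $\xi'$-part of the first column of $B^+$ is $\zeta+\tilde s_1\tilde s'/\|\tilde s\|^2$. To first order in $\zeta$, the transverse analogue of $\Phi$ is therefore

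$$g_1^+\Big(\zeta+\frac{\tilde s_1\tilde s'}{\|\tilde s\|^2}\Big)-B_{11}^+\tilde s'
=a\Big[1+d-\lambda\Big(1-\frac\lambda\mu-\frac1d\Big)+O(\sigma)\Big]\zeta .$$

The bracket is negative, because $1+d=-rq'\le-c$, $\lambda<\mu$ and $d<0$. This proves the claim.

*The true run.* Keep $P$, and hence $J$, fixed. Let $R\to0$, so that $\omega=P/R\to\infty$. The second step of each pair is not horizontal, so its correction in (1.5) tends to zero in $C^1$.

Let $\theta_1,\dots,\theta_J$ lie in the closed unit ball of $R^{n-1}$, and put $\theta_{J+1}=0$. Adjust the initial matrix as in (2.14), and apply the implicit function theorem $J$ times. For small $R$ this gives a steered run for $f_R$ whose direction at $x_{2j-1}$ is parallel to $(1,\theta_j/\omega)$ in the coordinates $(u,v)$. It is continuous in $(\theta_1,\dots,\theta_J)$ and tends uniformly to the run for $f_0$. The line search makes the same decisions, since all the inequalities involved are strict.

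By (2.1), $|\rho|\ge cR|s_u|^3$ on the steered steps. By (2.15), the right sides of the $J$ equations (2.4) therefore have norm at most $C/(P\sigma_*^2)=C/C_2^2$, with $C$ independent of $C_2$ and $P$. Choose $C_2$ so that this is at most $1$. Brouwer's theorem gives $\theta_1,\dots,\theta_J$ solving all the equations at once. The corresponding run consists of true iterations and has the required properties for small $R$. ∎

Theorem 2.2 chooses $B_1$ from a bounded family. In two variables the delay can also be produced from the exact Hessian. Note that if $B_1=G(x_1)$, then $A^TB_1A$ is the exact Hessian of the transformed function.

**Theorem 2.3.** *Let Assumption B hold, with $n=2$ and $\gamma\ne-3$. There are $c,R_0>0$ with the following property. For every $R\in(0,R_0]$ and every $\omega\ge\omega_0(R)$, there are a matrix $A$ of condition number $\omega$ and a point $x_1$ with $\|x_1-x_*\|\le R$, such that the run from $(x_1,G(x_1))$ scaled by $A$ satisfies*

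$$f(x_k)-f(x_*)\ge cR^4,\qquad 1\le k\le c\,\omega R^2 .$$

*Proof.* We require in addition that the vector $D^3f(0)[e,e]$ is not parallel to $G(0)e$. The determinant of these two vectors is a cubic form in $e$. If it vanished identically, then $D^3f(0)[e,e,e]$ would be constant on the ellipse $e^TG(0)e=1$. Being odd, it would be zero, contrary to Assumption B. Hence all but finitely many directions meet both requirements on $e$.

We construct two steered steps and one true iteration that lead to a state near some $\Sigma_q$, and then remove the steering.

*The first two steps.* The map $x\mapsto G(x)^{-1}g(x)$ is $C^1$ with derivative $I$ at $0$. For small $R$ and $\varphi$, define $x_1(\varphi)$ by $G(x_1)^{-1}g(x_1)=\frac R2(1,\varphi)$. Take $\varphi=0$ for now. The Newton step is horizontal and ends at

$$x_2=\tfrac18R^2\,G(0)^{-1}D^3f(0)[e,e]+o(R^2).$$

By the choice of $e$, the point $\bar x$ of $\Gamma$ on this horizontal line satisfies $\|\bar x\|\asymp R^2$.

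Write $x_k=\bar x+a_ke$ for $k\le3$, and put $\chi=f_{uuu}(0)/f_{uu}(0)\neq0$. The first step is also the Newton step for the restriction of $f$ to the line, so

$$a_1=R/2+O(R^2),\qquad a_2=(\chi/2+o(1))a_1^2\ne0 .$$

Since $f_u(x_2)\ne0$, we can steer so that $z_1$ is parallel to $g_2$. The second step is then horizontal. By the integral in (2.3), the first diagonal entry of $B_2$ is

$$f_{uu}(\bar x)\big[1+\chi(3+\gamma)a_1/6+o(R)\big].$$

Hence $a_3=(\chi(3+\gamma)/6+o(1))a_1a_2$, and $|a_3|\asymp R^3$ because $\gamma\ne-3$. Both unit steps have ratio $1/2+O(R)$ and are accepted.

*The third step.* Use the frame $(\bar x,a_3)$, whose size is $\sigma\asymp R$, and let $|\Omega|\ge1$. In it $x_3=(1,0)$. Horizontal steps preserve the Schur complement $\det B/B_{11}$. Steering the second step therefore gives, in this frame,

$$B_3=\beta\begin{pmatrix}1&K\\K&K^2\end{pmatrix}+\begin{pmatrix}0&0\\0&\nu\end{pmatrix},\qquad \beta=1+O(R),\quad \nu\asymp R^2,$$

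with $K$ free. Let $\lambda$ be the power of $\tau$ with $\ell=\lambda/\nu\in(\tau/4,1/4]$. The step with this steplength is $(d,-h)$, where

$$h=\ell(F_V-KF_U),\qquad d=Kh-\lambda F_U/\beta$$

and the derivatives are taken at $(1,0)$. The term subtracted in (1.2) is $\lambda\nabla F\nabla F^T/\mu$.

As $R\to0$, the step and the updated matrix converge, in $C^1$ as functions of $K$ near $K_*$, to those of the model in case (C) with $\nu=0$. The convergence is uniform in $\ell$ and $\Omega$. By Lemma 2.1, the condition that the direction at $x_4$ be horizontal has a simple root $K$ near $K_*$. As in Lemma 2.3, the line search returns $\lambda$.

Lemma 2.2 now places $(x_4,B_4)$ within $\delta/2$ of some $\Sigma_q$, in a frame with $\|\bar x'\|\asymp R^2$ and $\sigma'\asymp R$. These three steps involve $\omega$ only through (2.9), which is smooth in $\Omega^{-2}$ up to $0$. The argument thus also covers $\omega=\infty$, and we use the frame and the value of $q$ obtained in that case.

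*Removing the steering.* Fix $R$; the constants in this paragraph and the next may depend on it. For small $\varphi_1,\varphi_2,\varphi'$ and large $\omega$, start from $x_1(\varphi_1)$ with the exact Hessian. Steer the first two steps so that the directions at $x_2$ and $x_4$ have slopes $\varphi_2$ and $\varphi'$ in the coordinates $(u,v)$. This is possible by the implicit function theorem, since $f_u(x_2)\ne0$ and the root $K$ is simple. All data are $C^1$ in $(\varphi_1,\varphi_2,\varphi',\omega^{-2})$, and $\rho_1,\rho_2\ne0$ by (2.1).

Put $\varphi_i=\theta_i/\omega$ and $\varphi'=\theta'/\omega$, with $\theta_1,\theta_2,\theta'\in[-1,1]$. The right sides of the two equations (2.4), and their Lipschitz constants, are $O(1/\omega)$. For large $\omega$ the contraction principle gives a solution $(\theta_1,\theta_2)$ that is Lipschitz in $\theta'$, uniformly in $\omega$. The resulting states $(x_4,B_4)$ are reached by three true iterations. They lie within $O(1/\omega)$ of the state found above, and their Lipschitz constant in $\theta'$ is $O(1/\omega)$.

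For $\omega\ge\omega_0(R)$ these states form a fan to which Lemma 2.4 applies. The constants of that lemma do not depend on $R$. Since $\|\bar x'\|\asymp R^2$ and $f(\bar x')\asymp R^4$, the theorem follows. ∎

Combining Theorems 2.1 and 2.3 gives the exact order for each fixed problem.

**Corollary 2.1.** *Under the hypotheses of Theorem 2.3, fix a sufficiently small $R>0$ and then a sufficiently small $\varepsilon>0$. Let $N(\omega)$ be the largest number of iterations needed to reduce the error in $f$ by the factor $\varepsilon$, over all runs with $\|x_1-x_*\|\le R$, $B_1=G(x_1)$ and scalings of condition number at most $\omega$. Then $N(\omega)\asymp\omega$ as $\omega\to\infty$, with constants depending also on $R$ and $\varepsilon$. For the standard BFGS update the same quantity is bounded.*

These are worst-case results in exact arithmetic. The initial data are finely tuned, and nothing is asserted about typical starting points. We have not determined the best dependence on $\varepsilon$, the best power of $R$ when $B_1=G(x_1)$, or whether the lower bounds hold for line searches outside Assumption B.
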